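# ACCELERATED STOCHASTIC OPTIMIZATION AT NONSMOOTH MINIMA

Claude

*Autonomous unpublished manuscript*

The minimizer of a $p$-smooth regression function can be located from $n$ noisy function values with an error of order $n^{-(p-1)/(2p)}$. We show that, for $p>2$, smoothness is needed only along a manifold through the minimizer, across which the function has a kink. Neither the manifold nor its dimension has to be known, and convexity is not assumed. The rates $n^{-(p-1)/(2p)}$ along the manifold and $n^{-1/2}$ across it are attained, and both are minimax optimal. Under a continuity condition on the kink, a weighted average has the centered normal limit found by Dippon in the smooth case, with the inverse Hessian replaced by a pseudoinverse. The conditions on the function hold, for every $p$, for almost all linear perturbations of a locally Lipschitz semialgebraic function of superlinear growth.

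*AMS subject classifications.* 62L20, 62G20, 90C56.

*Key words and phrases.* Stochastic optimization, gradient estimation, active manifold, asymptotic normality, optimal rates of convergence.

**1. Introduction.** Let $f:\mathbb R^d\to\mathbb R$ be an unknown regression function with a unique minimizer $\vartheta$. The statistician selects design points $x$ one after another and observes
$$Z_x=f(x)-W_x,$$
where $W_x$ is a random error. The aim is to estimate $\vartheta$.

The problem goes back to Kiefer and Wolfowitz [16]. Fabian [11] accelerated their recursion by exploiting higher derivatives. By Chen [7] and Polyak and Tsybakov [20], the best possible rate for $p$-smooth functions is
$$r_n=n^{-(p-1)/(2p)}=n^{\gamma-1/2},\qquad \gamma=1/(2p).$$

Dippon [9] unified the randomized methods attaining this rate. He studied the recursion
$$X_{n+1}=X_n-a_nY_n,\qquad Y_n=\frac1{2c_n}K(\Delta_n)\big(Z_{X_n+c_n\Delta_n}-Z_{X_n-c_n\Delta_n}\big),\tag{1}$$
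with $c_n=cn^{-\gamma}$. The $\Delta_n$ are independent copies of a bounded random vector $\Delta$, and $K(\Delta)$ is square integrable with
$$E(K(\Delta)\otimes\Delta)=I_d,\qquad E(Q(\Delta)K(\Delta))=0\tag{2}$$
for all homogeneous polynomials $Q$ of odd degree between $3$ and $p$. Suppose that $f$ is $p$-smooth at $\vartheta$, $p>2$, with positive definite Hessian $A$, and that the recursion converges. Theorem 3 of [9] states that, for suitable $a_n$, the averages of the $X_i$ with weights proportional to $i^\delta$ satisfy
$$r_n^{-1}(\widetilde X_{n,\delta}-\vartheta)\xrightarrow{\mathcal D}N\Big(0,\ \frac{(1+\delta)^2}{c^2(1+2\gamma+2\delta)}A^{-1}SA^{-1}\Big).\tag{3}$$
Here $S=\sigma^2E(K(\Delta)\otimes K(\Delta))$, and $2\sigma^2$ is the variance of an error if the errors are uncorrelated. Later work produced optimal two-stage designs [3] and settled how the minimax rate depends on the dimension [2, 22].

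These results require smoothness in all directions. This excludes maxima of several responses, absolute deviations and norm penalties, whose minimizers tend to lie on a kink. A kernel of higher order does not help there. For $d=1$ and $f(x)=|x|+x/2$,
$$E(Y_n\mid X_n=x)\ge \tfrac12-E|K(\Delta)|\,|x|/c_n,$$
so every zero of the mean field is at least a fixed multiple of $c_n$ away from $\vartheta$.

Much less is known in the nonsmooth case. Convergence of a simultaneous perturbation method is proved in [15]. For convex $f$ the excess $f(\widehat X_n)-f(\vartheta)$ can be made of order $n^{-1/2}$ up to logarithms [1], and the bounds for hierarchical search without convexity are no smaller [6]. Under quadratic growth this locates $\vartheta$ with rate $n^{-1/4}$, up to logarithms, which is the best general bound known to me. Davis, Drusvyatskiy and Jiang [8] extended the central limit theorem for averaged stochastic approximation to problems that are smooth along an *active manifold* in the sense of Lewis [18]. Their methods observe gradients or subgradients.

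This article gives such an extension when only function values are observed. Proposition 1 shows that the tangent space of the manifold can be learned from a vanishing fraction of the sample. Theorem 2 gives the rate $r_n$ along the manifold and $n^{-1/2}$ across it, and Proposition 3 shows that both are optimal. The main result is Theorem 4: the limit law (3) remains attainable, with the same constant, if $A^{-1}$ is read as the pseudoinverse of the Hessian along the manifold. Section 5 verifies the conditions for smooth, composite and generic semialgebraic functions. In the last case the exponent $1/4$ is replaced by any exponent below $1/2$.

Several ingredients are borrowed. Minimizing across the kink to obtain a smooth function is the idea of the $\mathcal U$-Lagrangian [17], used with exact function values in [14]. We also use medians of means [19], successive refinement of grids as in [6], and premultiplication by an estimated inverse Hessian [12].

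The main difficulty is that the kink can be located only to within $n^{-1/2}$. Observations taken there carry a bias as large as the standard error of their mean. We therefore estimate a soft minimum across the kink instead of the minimum. Its bias is larger, but is the same at all nodes of the difference quotient up to $o(n^{-1/2})$, and so cancels. Soft maxima are used for a different irregular estimation problem in [21].

**2. Notation.** Throughout, $p>2$ and $q=\lfloor p\rfloor$. We write $U_\rho(x)$ for the open ball, $Hf$ for the Hessian, $x\otimes y$ for $xy^t$, and $A^+$ for the Moore–Penrose inverse. For a subspace $V$ let $B_V(z,\rho)=\{z+v:v\in V,\ \|v\|\le\rho\}$. Integrals over this ball refer to Lebesgue measure on $z+V$, which is a unit point mass if $V=\{0\}$. For $\tau\le\rho$, a $\tau$-net of the ball is a subset of at most $(3\rho/\tau)^d$ points that comes within $\tau$ of each of its points. Nets are chosen and ties are broken by fixed rules.

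Fix a design $(\Delta,K)$ satisfying (2). The mean of an integrable random vector lies in the convex hull of its range. Hence the law of $\Delta$ can be replaced by a finitely supported one without changing (2) or $E(K(\Delta)\otimes K(\Delta))$. We do so, and let $\Delta$ take the values $\zeta_1,\dots,\zeta_s$ with probabilities $\pi_1,\dots,\pi_s>0$.

The symbols $C$ and $\beta$ denote positive constants that may change from line to line. They, and the constants implied by $O(\cdot)$, depend only on $d$, $p$, the design, the tuning constants and the constants in the conditions below. The symbol $\widetilde O(\cdot)$ allows an additional power of the logarithm of the sample size.

**3. Rates of convergence.** The following conditions involve a constant $L\ge1$ and a subspace $T$ of dimension $k\in\{0,\dots,d\}$, with orthogonal projection $\Pi$. Put $\Pi^\perp=I_d-\Pi$.

(A) The function $f$ is measurable and $L$-Lipschitz on $U_{1/L}(\vartheta)$. Moreover, $\|\vartheta\|\le L$, $|f(\vartheta)|\le L$ and
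$$f(x)-f(\vartheta)\ge L^{-1}\min\{\|x-\vartheta\|^2,1\},\qquad x\in\mathbb R^d.$$

(B) There is a $C^q$ map $\varphi:T\to T^\perp$ with $\varphi(0)=0$, $D\varphi(0)=0$ and derivatives of orders $2,\dots,q$ bounded by $L$. There is also a polynomial $R=R\circ\Pi$ with terms of degrees $2,\dots,q$ only and coefficients bounded by $L$. On $M=\{\vartheta+v+\varphi(v):v\in T\}$ they satisfy
$$|f(y)-f(\vartheta)-R(y-\vartheta)|\le L\|y-\vartheta\|^p,\qquad y\in M\cap U_{1/L}(\vartheta).$$

(C) For $y\in M\cap U_{1/L}(\vartheta)$ and $w\in T^\perp$ with $\|w\|<1/L$,
$$f(y+w)-f(y)\ge\|w\|/L.$$

(D) Let $\mathcal G$ be the $\sigma$-field of everything known just before an observation is taken, including its design point $x$. Then $E(W_x\mid\mathcal G)=0$ and $E(W_x^2\mid\mathcal G)\le L$.

Set $A=HR(0)$. This matrix vanishes on $T^\perp$, and by (A) its eigenvalues on $T$ are at least $2/L$. None of $L$, $k$, $T$, $M$ and $A$ is known to the statistician.

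Our estimators are built from *rounds*. A round has a size $m\ge3$ and a span $h>0$. Put
$$\ell=\ln m,\qquad\varepsilon=m^{-1/(d+3)},\qquad\eta=\ell^{d+4}m^{-1/2}.$$
Two operations are used repeatedly.

To *evaluate $f(x)$ with tolerance $\tau$* means to take the median of $\lceil\ell^2\rceil$ means, each of $\lceil\ell/\tau^2\rceil$ new observations at $x$.

A *search of order $\nu\in\{1,2\}$ on $x+V$ down to $\tau$* starts with $z=x$ and $\rho=\ell^{-\nu}$. While $\rho>\tau$, it evaluates its objective function with tolerance $(\rho/\ell)^\nu$ on a $(\rho/\ell)$-net of $B_V(z,\rho)$, moves $z$ to the point with the smallest result, and halves $\rho$. It then returns $z$.

*Stage 1.* Evaluate $f$ with tolerance $\varepsilon$ on $\varepsilon\mathbb Z^d\cap[-\ell,\ell]^d$. Let $x_1$ be the point with the smallest result, and let $G$ consist of the points whose results exceed it by at most $\ell\varepsilon$. Choose a subspace $\widehat T$ of smallest dimension such that
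$$\operatorname{dist}(x-x_1,\widehat T)\le\ell^2\varepsilon\qquad\text{for all }x\in G.\tag{4}$$
Let $\widehat\Pi$ be its projection and $\widehat N=\widehat T^\perp$.

Denote by $z_\tau(x)$ the result of a search of order 1 for $f$ on $x+\widehat N$ down to $\tau$. To *evaluate the profile* at $x$ with tolerance $\tau$ means to compute $z_\tau(x)$ and evaluate $f$ there with tolerance $\tau$.

*Stage 2.* Run a search of order 2 for the profile on $x_1+\widehat T$ down to $h$. Call the result $x_2$.

*Stage 3.* Let $\widehat g$ denote evaluations of the profile with tolerance $\eta$. With an orthonormal basis $(e_a)$ of $\widehat T$, set
$$\widehat A=h^{-2}\sum_{a,b}\{\widehat g(x_2+he_a+he_b)-\widehat g(x_2+he_a)-\widehat g(x_2+he_b)+\widehat g(x_2)\}\,e_a\otimes e_b.$$
Starting at $x_2$, perform $\lceil\ell\rceil$ steps
$$x'=x-\widehat A^+\frac1{2h}\sum_{i=1}^s\pi_iK(\zeta_i)\{\widehat g(x+h\widehat\Pi\zeta_i)-\widehat g(x-h\widehat\Pi\zeta_i)\}.\tag{5}$$
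Call the result $x_3$. The $2s$ points $x_3\pm h\widehat\Pi\zeta_i$ are the *nodes* of the round.

PROPOSITION 1. *Assume* (A)–(D) *and $m^{-\gamma}/\ell\le h\le\ell m^{-\gamma}$. The number of observations in Stages 1–3 has a nonrandom bound of order $o(m)$ that does not depend on $f$. For $m\ge C$, with probability at least $1-m^{-2}$, we have $\dim\widehat T=k$ and*
$$\|\widehat\Pi-\Pi\|+\|\widehat A^+-A^+\|+\|x_3-\vartheta\|=O(m^{-\beta}),\qquad\widehat\Pi(x_3-\vartheta)=\widetilde O(r_m).$$

To remove the logarithmic factor, we refine $z=z_\eta(x)$ as follows. Let $\rho_i=2^im^{-1/2}$. For $i=\lceil\log_2(\eta\sqrt m)\rceil,\dots,2,1$, take the mean of $\lceil2^{-i}m\rceil$ observations at each point of a $(\rho_i/i)$-net of $B_{\widehat N}(z,\rho_i)$, and move $z$ to the point with the smallest mean. Denote the result by $z^*(x)$.

*Stage 4.* At each node $x$ let $\widehat g(x)$ be the mean of $m$ observations at $z^*(x)$. One step (5) with these values leads from $x_3$ to $x_4$. Return $z^*(x_4)$.

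Take $h=m^{-\gamma}$. Since $\sum_i i^d2^{-i}<\infty$, the round uses at most $C_0m$ observations, with a known constant $C_0$. Let $\widehat X_n$ be its result for $m=\lfloor n/C_0\rfloor$.

THEOREM 2. *Under* (A)–(D),
$$\widehat X_n-\vartheta=O_P(r_n),\qquad\Pi^\perp(\widehat X_n-\vartheta)=O_P(n^{-1/2}),\qquad f(\widehat X_n)-f(\vartheta)=O_P(n^{-1/2}).$$
*For each $L$, these bounds hold uniformly over all functions and errors satisfying the conditions.*

PROPOSITION 3. *Let the errors be independent and standard normal, and let $L$ and $n$ be sufficiently large in terms of $d$ and $p$. Fix $k$, and let $X$ be any estimator based on $n$ sequentially chosen observations.*

(a) *If $k\ge1$, some $f$ satisfying* (A)–(C) *with this $k$ has $P(\|X-\vartheta\|\ge r_n)\ge1/4$.*

(b) *If $k<d$, some such $f$ has $P\big(f(X)-f(\vartheta)\ge\|\Pi^\perp(X-\vartheta)\|\ge\frac12n^{-1/2}\big)\ge1/4$.*

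**4. Asymptotic normality.** We strengthen three of the conditions, using a further constant $\kappa>0$.

($\widetilde{\rm B}$) Condition (B) holds, and the remainder in it is $o(\|y-\vartheta\|^p)$ as $y\to\vartheta$ in $M$.

($\widetilde{\rm C}$) Condition (C) holds, and for the same $y$ and $w$,
$$|f(y+w)-f(y)-f(\vartheta+w)+f(\vartheta)|\le L\|w\|(\|y-\vartheta\|+\|w\|)^\kappa.$$

($\widetilde{\rm D}$) Condition (D) holds, $E(|W_x|^{2+\kappa}\mid\mathcal G)\le L$, and $E(W_x^2\mid\mathcal G)=2\sigma^2(x)$ for a function $\sigma^2(\cdot)$ that is continuous at $\vartheta$.

Put $S=\sigma^2(\vartheta)E(K(\Delta)\otimes K(\Delta))$.

The last stage of a round is now modified. Let $t=\ell^{2d+9}m^{-1/2}$, let $U$ be uniform on the unit ball of $\widehat N$, and write $f_t(v)$ for the mean of $f(v+tU)$ over $U$. All simulated variables are drawn afresh when they are needed.

*Stage $\widetilde4$, first part.* For each node $x$ compute $z=z_\eta(x)$ and put $B=B_{\widehat N}(z,\ell t)$. Take $\lceil\ell^2\rceil$ blocks of $\lceil\ell^{d+1}\eta^{-2}\rceil$ observations $Z_\Xi$ at independent points $\Xi$, uniform on $B_{\widehat N}(z,(\ell+1)t)$. For $v$ in an $\eta$-net of $B$, let $\widehat f(v)$ be the median of the block means of
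$$(\ell+1)^{\dim\widehat N}\,\mathbb 1_{[\|\Xi-v\|\le t]}\,Z_\Xi.\tag{6}$$
The same observations serve for all $v$. Extend $\widehat f$ to $B$ by its value at the nearest net point. Let $\widehat\mu$ be the probability density on $B$ proportional to $\exp(-\widehat f/t)$.

*Stage $\widetilde4$, second part.* For each node $x=x_3\pm h\widehat\Pi\zeta_i$, take $\lceil\pi_im\rceil$ observations at independent copies of $\Xi'+tU$, where $\Xi'$ has the density $\widehat\mu$ of that node and is independent of $U$. With their mean $\overline Z$, set
$$\widehat g(x)=\overline Z+t\int_B\widehat\mu\ln\widehat\mu.\tag{7}$$
One step (5) with these values leads from $x_3$ to $x_4$. Return $z_\eta(x_4)$.

Such a round needs at most $2m+o(m)$ observations. We fill it up to this nonrandom bound with unused observations. For $c>0$ and $j=1,2,\dots$, run rounds with
$$m_j=\lceil e^{\sqrt j}\rceil,\qquad n_j=m_1+\dots+m_j,\qquad h_j=cn_j^{-\gamma},$$
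and from now on let $X_j$ denote their results. If $J$ rounds are complete after $2n$ observations, define
$$\widetilde X_{n,\delta}=\sum_{j\le J}m_jn_j^\delta X_j\Big/\sum_{j\le J}m_jn_j^\delta.$$
As in (3), the index $n$ counts pairs of observations and need not be fixed in advance.

THEOREM 4. *Assume* (A) *and* ($\widetilde{\rm B}$)–($\widetilde{\rm D}$). *For every $c>0$ and $\delta>-(\frac12+\gamma)$,*
$$n^{(1-1/p)/2}(\widetilde X_{n,\delta}-\vartheta)\xrightarrow{\mathcal D}N\Big(0,\ \frac{(1+\delta)^2}{c^2(1+2\gamma+2\delta)}A^+SA^+\Big).$$
*If $\delta\ge-1/2$, then also $\Pi^\perp(\widetilde X_{n,\delta}-\vartheta)=\widetilde O(n^{-1/2})$ a.s.*

REMARK 5. (a) The covariance is what formula (3) gives for the function $v\mapsto f(\vartheta+v+\varphi(v))$ on $T$ and the projected design $(\Pi\Delta,\Pi K(\Delta))$. In this sense, not knowing $M$ costs nothing asymptotically.

(b) Condition (C) cannot be omitted from Theorem 2. With $T=\{0\}$, Condition (B) is void, while (A) admits strongly convex functions that are only 2-smooth. For these the minimax rate is $n^{-1/4}$ [20]. I do not know whether ($\widetilde{\rm C}$) can be weakened to (C) in Theorem 4.

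(c) The estimators differ from recursion (1), and the results are asymptotic for fixed $d$. The powers of $\ell$ grow with $d$, and no claim is made for moderate sample sizes. As in Theorem 3 of [9], $p$ must be known and exceed 2. Our error conditions concern single observations, whereas [9] constrains only differences of errors.

**5. Examples.** In this section $L$ may depend on $f$ and $p$. Only the behavior of $\varphi$ near $0$ matters, since it can be multiplied by a cutoff function.

5.1. *Smooth functions.* If $k=d$, Conditions (C) and ($\widetilde{\rm C}$) are void. The smoothness and spectral assumptions of Theorem 3 in [9] imply ($\widetilde{\rm B}$) and the local part of (A). The rest of (A) says that the minimum is well separated, and takes the place of the convergence assumed there. Theorem 4 then gives exactly the law (3).

5.2. *Composite functions.* Let $f$ satisfy (A) and equal $f_0+\Lambda\circ\Gamma$ near $\vartheta$. Assume that $f_0$ and $\Gamma:\mathbb R^d\to\mathbb R^{d-k}$ are $C^{q+1}$, that $\Gamma(\vartheta)=0$ with $D\Gamma(\vartheta)$ onto, and that $\Lambda$ is Lipschitz with $\Lambda(0)=0$. Take $M=\{\Gamma=0\}$ near $\vartheta$. For $y\in M$,
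$$f(y+w)-f(y)=\langle\nabla f_0(\vartheta),w\rangle+\Lambda(D\Gamma(\vartheta)w)+O\big(\|w\|(\|y-\vartheta\|+\|w\|)\big).$$
If the sum of the first two terms is at least a positive multiple of $\|w\|$ on $T^\perp$, then ($\widetilde{\rm B}$) and ($\widetilde{\rm C}$) hold with $\kappa=1$.

A special case is $f=\max\{f_0,\dots,f_{d-k}\}$ with smooth $f_i$ that agree at $\vartheta$. It suffices, besides (A), that their gradients at $\vartheta$ are affinely independent and that $\sum_i\lambda_i\nabla f_i(\vartheta)=0$ for positive $\lambda_i$ with sum one. Then $A=\Pi\big(\sum_i\lambda_iHf_i(\vartheta)\big)\Pi$.

5.3. *Semialgebraic functions.* This class includes all functions built from polynomials by finitely many sums, products, compositions, maxima, minima and Euclidean norms. Active manifolds are known to be generic in it [4, 5, 10]. The next statement puts this fact in the form required here.

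PROPOSITION 6. *Let $f_0$ be semialgebraic and locally Lipschitz, with $f_0(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. For Lebesgue almost every $a\in\mathbb R^d$, the function $f=f_0-\langle a,\cdot\rangle$ satisfies* (A), ($\widetilde{\rm B}$) *and* ($\widetilde{\rm C}$) *for every $p>2$.*

For these functions Theorems 2 and 4 apply with any $p$ the statistician chooses.

**6. Proofs.** Statements about a round are meant for sufficiently large $m$.

PROOF OF PROPOSITION 1.

*Step 1. Cost and reliability.* For $\tau\le1$, an evaluation of $f$ costs $O(\ell^3\tau^{-2})$ observations. Summing a geometric series over the radii shows that $z_\tau(x)$, and hence an evaluation of the profile, costs $O(\ell^{d+5}\tau^{-2})$. Whatever is observed, the three stages therefore cost
$$\widetilde O(\varepsilon^{-d-2}),\qquad\widetilde O(h^{-4})=\widetilde O(m^{2/p}),\qquad O(\ell^{d+6}\eta^{-2}).$$
Each of these is $o(m)$.

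By (D) and Chebyshev's inequality, each mean in an evaluation of $f$ errs by more than $\tau$ with conditional probability at most $L/\ell\le1/16$. The median of $b=\lceil\ell^2\rceil$ means can do so only if at least half of them do. This has probability at most $2^b16^{-b/2}\le2^{-\ell^2}$.

A round, including either version of its last stage, contains at most $m$ evaluations of $f$. With probability at least $1-m^{-2}$, all of them are thus within tolerance. We work on this event.

*Step 2. The tangent space.* The smallest result in Stage 1 is $f(\vartheta)+O(\varepsilon)$. Hence $G$ contains every grid point with $f-f(\vartheta)\le\ell\varepsilon/2$, and all its points satisfy $f-f(\vartheta)\le2\ell\varepsilon$.

Let $x\in G$. By (A), $\|x-\vartheta\|^2\le2L\ell\varepsilon$. Write $x=\vartheta+v+\varphi(v)+w$ with $v\in T$ and $w\in T^\perp$. Condition (C) gives $\|w\|\le2L\ell\varepsilon$, and $\|\varphi(v)\|\le L\|v\|^2$. Thus $\Pi^\perp(x-\vartheta)=O(\ell\varepsilon)$. Since $x_1\in G$, the space $T$ satisfies (4), so $\dim\widehat T\le k$.

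Let $e\in T$ be a unit vector. By (B) and the Lipschitz property, $f(\vartheta+\sqrt\varepsilon e)-f(\vartheta)=O(\varepsilon)$. The grid points nearest to $\vartheta$ and to $\vartheta+\sqrt\varepsilon e$ therefore belong to $G$. Applying (4) to both gives $\operatorname{dist}(e,\widehat T)\le3\ell^2\sqrt\varepsilon$. It follows that $\dim\widehat T=k$ and
$$\|\widehat\Pi-\Pi\|+\|x_1-\vartheta\|=O(m^{-\beta}).\tag{8}$$

*Step 3. The profile.* Consider the map $v\mapsto\widehat\Pi(v+\varphi(v))$ from $T$ to $\widehat T$. Its derivative at $0$ is within $O(m^{-\beta})$ of the inclusion of $T$ in $\mathbb R^d$, and its derivatives of orders $2,\dots,q$ are bounded. The inverse function theorem gives a constant $\rho_*>0$ and a map $\chi:B_{\widehat T}(0,\rho_*)\to M-\vartheta$, with bounded derivatives up to order $q$, such that
$$\widehat\Pi\chi(u)=u,\qquad\chi(u)=u+O(m^{-\beta}\|u\|+\|u\|^2).\tag{9}$$
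For $x$ near $\vartheta$ define
$$u(x)=\widehat\Pi(x-\vartheta),\qquad y(x)=\vartheta+\chi(u(x)),\qquad g(x)=f(y(x)).$$
Then $y(x)\in M\cap(x+\widehat N)$. The function $g$ is the profile estimated by the procedure.

Since $R$ has no terms of degree below 2, replacing $\chi$ by its Taylor polynomial of degree $q-1$ changes $R(\chi(u))$ by $O(\|u\|^{q+1})$. Discarding the terms of degree above $q$ causes an error of the same order. We obtain a polynomial $\widehat R=\widehat R\circ\widehat\Pi$, with bounded coefficients and terms of degrees $2,\dots,q$, such that for $u=u(x)$,
$$g(x)=f(\vartheta)+\widehat R(u)+O(\|u\|^p),\qquad H\widehat R(0)=A+O(m^{-\beta}).\tag{10}$$
Under ($\widetilde{\rm B}$) the remainder is $o(\|u\|^p)$, uniformly in $\widehat T$, because $q+1>p$. By (A) and (10),
$$C^{-1}\|u(x)\|^2\le g(x)-f(\vartheta)\le C\|u(x)\|^2.\tag{11}$$

For $w\in\widehat N$, (8) gives $\|w-\Pi^\perp w\|=O(m^{-\beta}\|w\|)$. Apply (C) to $\Pi^\perp w$ and use the Lipschitz property. After decreasing $\rho_*$ we get, for $y=y(x)$ and $w\in B_{\widehat N}(0,\rho_*)$,
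$$\|w\|/(2L)\le f(y+w)-f(y)\le L\|w\|.\tag{12}$$
In the same way, ($\widetilde{\rm C}$) implies
$$|f(y+w)-f(y)-f(\vartheta+w)+f(\vartheta)|\le C\|w\|\{(\|u(x)\|+\|w\|)^\kappa+m^{-\beta}\}.\tag{13}$$

*Step 4. The searches.* Consider a search of order $\nu$ for a function $\psi$, with errors at most $C$ times the tolerance. Suppose that $y\in B_V(x,\ell^{-\nu})$ and that
$$C^{-1}\|z-y\|^\nu\le\psi(z)-\psi(y)\le C\|z-y\|^\nu\qquad\text{on }B_V(y,2\ell^{-\nu}).$$
If the current point satisfies $\|z-y\|\le\rho$, the net contains a point within $\rho/\ell$ of $y$. The selected point $z'$ then satisfies
$$\|z'-y\|^\nu\le3C^2(\rho/\ell)^\nu\le(\rho/2)^\nu.$$
By induction the search ends within $\tau$ of $y$.

If $\|x-\vartheta\|\le3\ell^{-2}$, then $\|x-y(x)\|\le1/\ell$. By (12), for such $x$,
$$\|z_\tau(x)-y(x)\|\le\tau,\tag{14}$$
and an evaluation of the profile is within $(L+1)\tau$ of $g(x)$.

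Stage 2 evaluates the profile only within $2\ell^{-2}$ of $x_1$, where (14) applies by (8). We may therefore use the same argument with $\nu=2$, $\psi=g$ and $y=x_1-u(x_1)$, in view of (11). It gives $\|u(x_2)\|\le h$.

*Step 5. The steps* (5). The profile is evaluated only at points $x\in x_1+\widehat T$. These satisfy $\|x-\vartheta\|\le\|u(x)\|+\|x_1-\vartheta\|$, so (14) applies whenever $u(x)=O(h)$. By (10) and $p>2$,
$$\widehat A=H\widehat R(0)+O(h+h^{p-2}+\eta h^{-2})=A+O(m^{-\beta}).$$
Thus $\widehat A$ is invertible on $\widehat T$, and
$$\widehat A^+=(\widehat A+I_d-\widehat\Pi)^{-1}\widehat\Pi=A^++O(m^{-\beta}).$$

By (2), the difference formula is exact for $\widehat R$:
$$\frac1{2h}\sum_i\pi_iK(\zeta_i)\{\widehat R(u+h\widehat\Pi\zeta_i)-\widehat R(u-h\widehat\Pi\zeta_i)\}=\nabla\widehat R(u)=H\widehat R(0)u+O(\|u\|^2).$$
Suppose that $\|u(x)\|\le h$, and write the values used in (5) as $g(x\pm h\widehat\Pi\zeta_i)+\omega_i^\pm$. Then
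$$u(x')=-\widehat A^+\frac1{2h}\sum_i\pi_iK(\zeta_i)(\omega_i^+-\omega_i^-)+O(m^{-\beta}\|u(x)\|)+O(h^{p-1}).\tag{15}$$
Under ($\widetilde{\rm B}$) the last term is $o(h^{p-1})$.

In Stage 3 we have $\omega_i^\pm=O(\eta)$, so $\|u(x')\|\le e^{-1}\|u(x)\|+\widetilde O(r_m)$. Since $\gamma<1/4$, the last term is $o(h)$, and $\|u\|\le h$ is preserved. After $\lceil\ell\rceil$ steps, $\|u(x_3)\|\le h/m+\widetilde O(r_m)$. Together with (8), this proves the proposition. □

PROOF OF THEOREM 2. Let $x$ be a point at which (14) applies, and put $y=y(x)$. The refinement defining $z^*(x)$ starts at a level $i$ with $\|z-y\|\le\eta\le\rho_i$. By Chebyshev's inequality, the probability that some mean at level $i$ errs by more than $\rho_i/i$ is at most $L(3i)^di^22^{-i}$.

If no mean does so and $\|z-y\|\le\rho_i$, then (12) shows that the next point is within $2L(L+2)\rho_i/i$ of $y$. This is at most $\rho_{i-1}$ when $i\ge4L(L+2)$. Fix an integer $i_0\ge4L(L+2)$. The levels $i\le i_0$ move $z$ by at most $2\rho_{i_0}$ in total. Hence $\|z^*(x)-y\|\le3\cdot2^{i_0}m^{-1/2}$, apart from the exceptional event of Step 1 above and an event of probability at most $\sum_{i>i_0}L(3i)^di^22^{-i}$. This sum tends to zero as $i_0\to\infty$. Therefore
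$$z^*(x)-y(x)=O_P(m^{-1/2}).\tag{16}$$

By (12), (16) and (D), the errors in Stage 4 are $\omega_i^\pm=O_P(m^{-1/2})$. With $h=m^{-\gamma}$, (15) gives $u(x_4)=O_P(r_m)$. The point $y=y(x_4)$ lies in $M$, so (9) and (11) yield
$$y-\vartheta=O_P(r_m),\qquad\Pi^\perp(y-\vartheta)=O_P(r_m^2),\qquad f(y)-f(\vartheta)=O_P(r_m^2).$$
Since $r_m^2=o(m^{-1/2})$, the assertions follow from (16) at $x_4$ and (12). All bounds depend on $f$ and the errors only through $L$. □

PROOF OF PROPOSITION 3. We use the usual two-point argument; compare [20]. Suppose that $\sup|f_+-f_-|\le n^{-1/2}$. By the chain rule, the two laws of the whole sequential experiment have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. For disjoint sets $B_+$ and $B_-$, it follows that $P_\pm(X\notin B_\pm)\ge1/4$ for at least one sign.

Write $x=(v,w)\in\mathbb R^k\times\mathbb R^{d-k}$, and take $T=\mathbb R^k\times\{0\}$ and $\varphi=0$.

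For (a), choose $\psi\in C_c^\infty(\mathbb R)$ with $|\psi|\le1/2$ that equals the identity near $0$. With $h=n^{-\gamma}$, let
$$f_\pm(x)=\|v\|^2/2+\|w\|\mp h^p\psi(v^{(1)}/h),$$
where $v^{(1)}$ is the first coordinate. For large $n$ the Hessian in $v$ is at least $I_k/2$. The minimizer has first coordinate $\pm h^{p-1}=\pm r_n$ and all other coordinates zero. The last term is linear within distance $h/C$ of the minimizer and has Lipschitz constant $O(h^{p-1})$. Hence (B) holds with $R=\|v\|^2/2$, and (A) and (C) are immediate. Let $B_\pm$ be the open balls of radius $r_n$ around the minimizers.

For (b), take a unit vector $e\in\mathbb R^{d-k}$ and $w_\pm=\pm\frac12n^{-1/2}e$. Use $f_\pm(x)=\|v\|^2/2+\|w-w_\pm\|$ and $B_\pm=\{x:\|w-w_\pm\|<\frac12n^{-1/2}\}$. □

PROOF OF THEOREM 4. Steps 1–4 concern a single round.

*Step 1. Accuracy of $\widehat f$.* Suppose that the preceding evaluations are within tolerance. Then the points $\Xi$ are close to $\vartheta$, where $f$ is bounded. Given the past, each term (6) has mean $f_t(v)$ and second moment $O(\ell^d)$. A block mean thus errs by more than $\eta$ with conditional probability $O(1/\ell)$. As before, the median does so with probability at most $2^{-\ell^2}$.

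The net has $\widetilde O(1)$ points, and $f_t$ is $L$-Lipschitz on $B$. Let $\mathcal H$ be the $\sigma$-field at the end of the first part of Stage $\widetilde4$. We conclude that there is an event $\Omega^*\in\mathcal H$, of probability at least $1-2m^{-2}$, on which all evaluations so far are within tolerance and, at every node,
$$\sup_B|\widehat f-f_t|\le(L+1)\eta.\tag{17}$$
Steps 2 and 3 take place on $\Omega^*$.

*Step 2. The error of $\widehat f$ enters quadratically.* For a node $x$ define the soft minimum and its density by
$$F(x)=-t\ln\int_Be^{-f_t/t},\qquad\mu=e^{(F(x)-f_t)/t}.$$
By (7),
$$E(\widehat g(x)\mid\mathcal H)=\int_B\widehat\mu f_t+t\int_B\widehat\mu\ln\widehat\mu=F(x)+t\int_B\widehat\mu\ln(\widehat\mu/\mu).$$
Put $D=(\widehat f-f_t)/t$. Then $\mu=\widehat\mu e^D/\int_B\widehat\mu e^D$, and Hoeffding's lemma gives
$$0\le\int_B\widehat\mu\ln(\widehat\mu/\mu)=\ln\int_B\widehat\mu e^D-\int_B\widehat\mu D\le\tfrac12\sup_BD^2.$$
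By (17),
$$E(\widehat g(x)\mid\mathcal H)=F(x)+O(\eta^2/t)=F(x)+O(\ell^{-1}m^{-1/2}).\tag{18}$$

*Step 3. The bias is common to all nodes.* Let $y=y(x)$. For small $w\in\widehat N$ put $\psi(w)=f_t(\vartheta+w)-f(\vartheta)$. This function does not depend on the node. Since $u(x)=O(h)$, (13) implies
$$f_t(y+w)=g(x)+\psi(w)+O(m^{-1/2-\beta})$$
uniformly for $\|w\|\le(\ell+1)t$. By (14), the center of $B$ is within $\eta\le t$ of $y$. Hence
$$F(x)=g(x)-t\ln\int_{B-y}e^{-\psi/t}+O(m^{-1/2-\beta}).$$

The set $B-y$ contains $B_0=B_{\widehat N}(0,(\ell-1)t)$. Applying (12) at $\vartheta$ gives
$$(\|w\|-t)/(2L)\le\psi(w)\le L(\|w\|+t).$$
Let $\lambda$ be the volume of $B_{\widehat N}(0,t)$. The integral of $e^{-\psi/t}$ over $B_0$ is at least $e^{-2L}\lambda$. Its integral over the rest of $B-y$ is at most $\ell^de^{-(\ell-2)/(2L)}\lambda=O(m^{-\beta})\lambda$. Replacing $B-y$ by $B_0$ thus changes the logarithm by $O(m^{-\beta})$. Together with (18), this yields
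$$E(\widehat g(x)\mid\mathcal H)=g(x)+b+O(\ell^{-1}m^{-1/2}),\qquad b=-t\ln\int_{B_0}e^{-\psi/t}.\tag{19}$$
The number $b$ is the same for all nodes, so it cancels in (15).

*Step 4. The random part.* On $\Omega^*$ let $\overline W_i^\pm$ be the value of $\widehat g-E(\widehat g\mid\mathcal H)$ at the node $x_3\pm h\widehat\Pi\zeta_i$. Off $\Omega^*$ let it be zero. Put
$$\xi=\frac1{2h}\sum_i\pi_iK(\zeta_i)(\overline W_i^+-\overline W_i^-).$$
Each $\overline W_i^\pm$ is a mean of $\lceil\pi_im\rceil$ centered observations. These are martingale differences for the filtration in which a design point and its observation are revealed together.

On $\Omega^*$ the design points are within $O(h)$ of $\vartheta$, and $f$ varies by $O(\ell t)$ over the possible design points of a node. By ($\widetilde{\rm D}$), the centered observations have conditional variance $2\sigma^2(\vartheta)+o(1)$ and bounded conditional moments of order $2+\kappa$. The $o(1)$ has a nonrandom bound.

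Thus $\xi$ is a sum of martingale differences whose conditional covariances add up to
$$\mathbb 1_{\Omega^*}\,\frac{S+o(1)}{mh^2}.\tag{20}$$
Their absolute moments of order $2+\kappa$ add up to $O(m(mh)^{-2-\kappa})$.

*Step 5. Expansion of $X_j$.* Attach the index $j$ to the quantities of round $j$. We have $\ell_j\sim\sqrt j$ and $n_j\sim2\ell_jm_j$, so $h_j$ eventually meets the requirement of Proposition 1. By (20),
$$P\big(\|\xi_j\|>j/(h_j\sqrt{m_j})\big)=O(j^{-2}).$$
Also $\sum_jm_j^{-2}<\infty$. By the Borel–Cantelli lemma, almost surely for all large $j$, the event $\Omega_j^*$ occurs, all evaluations of round $j$ are within tolerance, and $\xi_j=\widetilde O(r_{m_j})$.

Insert (19) into (15). The remainder in (19) contributes
$$O\big(\ell_j^{-1}m_j^{-1/2}/h_j\big)=O(\ell_j^{-1/2}r_{n_j}).$$
The term $o(h_j^{p-1})$ is $o(r_{n_j})$. The term involving $u(x_3)$, and the effect of replacing $\widehat A^+$ by $A^+$, are $\widetilde O(m_j^{-\beta}r_{m_j})=o(r_{n_j})$. Hence $u(x_4)=-A^+\xi_j+o(r_{n_j})$, which is $\widetilde O(r_{m_j})$.

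By (14), $X_j$ is within $\eta_j=o(r_{n_j})$ of $y(x_4)\in M$. Using (9) and $\|\varphi(v)\|\le L\|v\|^2$, we obtain almost surely
$$X_j-\vartheta=-A^+\xi_j+o(r_{n_j}),\qquad\Pi^\perp(X_j-\vartheta)=O(\eta_j).\tag{21}$$

*Step 6. Averaging.* The number $J$ is nonrandom. Since $n_j/n_{j-1}\to1$, we have $n_J\sim n$ and
$$\sum_{j\le J}m_jn_j^a\sim\frac{n^{1+a}}{1+a},\qquad a>-1.\tag{22}$$
The exponents $\delta$, $\delta+\gamma-\frac12$ and $2\delta+2\gamma$ all exceed $-1$. By (22), the remainders $o(r_{n_j})$ in (21) contribute $o(r_n)$ to $\widetilde X_{n,\delta}$ almost surely. So does any finite number of initial rounds.

It remains to treat the martingale $\sum_{j\le J}m_jn_j^\delta\xi_j$, with one increment per observation. Put $v_j=m_jn_j^{2\delta+2\gamma}$ and $V_J=\sum_{j\le J}v_j$, so that $V_J\to\infty$. By (20), the sum of the conditional covariances, divided by $V_J$, tends to $c^{-2}S$ almost surely. The absolute moments of order $2+\kappa$ add up to at most
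$$C\sum_{j\le J}m_j^{-\kappa/2}v_j^{1+\kappa/2}\le CV_J^{\kappa/2}\sum_{j\le J}m_j^{-\kappa/2}v_j=o(V_J^{1+\kappa/2}).$$

A martingale whose normalized conditional variance converges to a constant, and which satisfies Lyapunov's condition, is asymptotically normal ([13], Corollary 3.1). With the Cramér–Wold device this gives
$$V_J^{-1/2}\sum_{j\le J}m_jn_j^\delta\xi_j\xrightarrow{\mathcal D}N(0,c^{-2}S).$$
By (22),
$$V_J\Big/\Big(\sum_{j\le J}m_jn_j^\delta\Big)^2\sim\frac{(1+\delta)^2}{1+2\gamma+2\delta}\,r_n^2,$$
and the limit law follows.

Finally, let $\delta\ge-1/2$. Then $m_jn_j^\delta\eta_j=\widetilde O(n^{\delta+1/2})$ uniformly in $j\le J$, and $J=O(\ln^2n)$. The last assertion now follows from (21) and (22). □

PROOF OF PROPOSITION 6. There are countably many values of $q$, so we may fix one. Constants in this proof may depend on $f_0$ and $a$.

*Step 1. Condition* (A). The conjugate $f_0^*(a)=\sup_x\{\langle a,x\rangle-f_0(x)\}$ is finite and convex. By Alexandrov's theorem it has a second order expansion at almost every $a$. Fix such an $a$ and put $\vartheta=\nabla f_0^*(a)$. For some $C\ge1$,
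$$f_0^*(a+z)\le f_0^*(a)+\langle\vartheta,z\rangle+C\|z\|^2,\qquad\|z\|\le1.$$
The function $f$ attains its minimum, and every minimizer is a subgradient of $f_0^*$ at $a$. Hence $\vartheta$ is the only minimizer. The last display gives $f(x)-f(\vartheta)\ge\langle z,x-\vartheta\rangle-C\|z\|^2$. The choice $z=(x-\vartheta)/(2C\max\{1,\|x-\vartheta\|\})$ proves (A).

*Step 2. Regularity along $M$.* We use Theorem 1 of [4]. It partitions $\mathbb R^d$ into finitely many semialgebraic $C^{q+1}$ manifolds, on each of which $f_0$ is $C^{q+1}$, such that near each point of each manifold $M$,
$$\|\Pi_yw^*-\nabla_Mf_0(y)\|\le C\|x-y\|,\qquad y\in M,\ x\notin M,\ w^*\in\partial f_0(x).\tag{23}$$
Here $\Pi_y$ projects onto the tangent space at $y$, $\nabla_M$ is the gradient along $M$, and $\partial$ is the Clarke subdifferential. Inequality (23) is unchanged if $f_0$ is replaced by $f$.

Take the manifold $M$ containing $\vartheta$ and write it locally as a graph over its tangent space $T$. Taylor's formula gives ($\widetilde{\rm B}$). The linear term vanishes because $\vartheta$ is a minimizer.

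Let $v\in T$ and $0\ne w\in T^\perp$ be small, and put $y_\lambda=\vartheta+\lambda v+\varphi(\lambda v)$ for $\lambda\in[0,1]$. Then $y_\lambda+w\notin M$. By Clarke's chain rule, the Lipschitz function $\lambda\mapsto f(y_\lambda+w)-f(y_\lambda)$ has almost everywhere a derivative of the form $\langle w^*-\nabla_Mf(y_\lambda),\dot y_\lambda\rangle$ with $w^*\in\partial f(y_\lambda+w)$. Since $\dot y_\lambda$ is tangent to $M$, (23) bounds this by $C\|w\|\|v\|$. Integration gives the inequality displayed in ($\widetilde{\rm C}$) with $\kappa=1$.

*Step 3. Condition* (C). The map sending $a$ to the unique minimizer $\vartheta(a)$ is semialgebraic and defined almost everywhere. By cell decomposition, almost every $a$ has an open neighborhood on which this map is defined, is continuous and takes its values in a single manifold $M$. On that neighborhood,
$$a'\mapsto\big(\vartheta(a'),\ a'-\nabla_Mf_0(\vartheta(a'))\big)$$
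is a continuous injection into the normal bundle of $M$, a manifold of dimension $d$. By invariance of domain its image is open.

The image contains $(\vartheta,\Pi^\perp a)$. Hence there is $\rho>0$ such that it contains $(y,(I_d-\Pi_y)a+z)$ for all $y\in M$ near $\vartheta$ and all normal vectors $z$ at $y$ with $\|z\|\le\rho$. The preimage of this point is $a'=a+\nabla_Mf(y)+z$. Thus $y$ minimizes $f-\langle\nabla_Mf(y)+z,\cdot\rangle$, that is,
$$f(y+w)-f(y)\ge\langle\nabla_Mf(y)+z,w\rangle\qquad\text{for all }w.$$
For $0\neq w\in T^\perp$ choose $z=\rho(I_d-\Pi_y)w/\|w\|$. As $y\to\vartheta$, we have $\Pi_y\to\Pi$ and $\nabla_Mf(y)\to0$. The right side is therefore at least $\rho\|w\|/2$ for $y$ near $\vartheta$. This is (C). □
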